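# The Limits of Tuning Adaptive Tensor Methods: Third Order Can Be Slower than Second on Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Implementations of adaptive regularization methods (AR$p$) differ mainly in how they choose the regularization parameter and the local minimizer of the model. We study how much these choices can achieve on convex problems of unrestricted dimension. Our lower bounds hold for every monotone run whose steps are exact local model minimizers, even if all choices are made with full knowledge of the objective.

On well-conditioned strongly convex functions with bounded higher derivatives and initial distance $R$, the best possible AR$p$ run needs $\Theta(R^{(p-2)/(p-1)})$ iterations in the worst case to reach unit gradient norm, for every $p\ge3$. AR2 needs $O(\log R)$.

For convex functions with $L$-Lipschitz third derivative and function accuracy $\varepsilon$, put $Z=LR^4/\varepsilon$. Every AR3 run needs $\Omega(Z^{3/11})$ iterations on a suitable function. A randomized parameter update, given bounds on the problem constants, needs $\tilde O(Z^{1/4})$ iterations with AR2. Optimally tuned AR3 is therefore polynomially slower than tuned AR2 in the worst case. The same update improves the classical $O(Z^{1/3})$ bound for AR3 to $\tilde O(Z^{25/76})$, using only persistent minimizers and no extrapolation.

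## 1 Introduction

We consider the problem $\min_{x\in\mathbb R^d}f(x)$, where $f$ is smooth and convex, with a minimizer $x^*$ and minimum value $f^*$. At an iterate $x$, the AR$p$ method [2] computes a local minimizer of the model

$$
m_{x,\sigma}(s)=t_x(s)+\frac{\sigma}{p+1}\|s\|^{p+1},\qquad t_x(s)=\sum_{j=0}^p\frac1{j!}\nabla^jf(x)[s]^j .
$$

Cartis, Hauser, Liu, Welzel and Zhu [1] ask whether AR3 can be made more efficient than AR2. Their experiments identify two important choices. One is the update of $\sigma$, which should be small enough to allow long steps. The other is the minimizer, since the model can have several when $\sigma$ is small. They call a minimizer *persistent* if it lies on a continuous curve of local minimizers that extends to $\sigma=\infty$, and *transient* otherwise.

The usual complexity bounds do not distinguish between these choices, because they only use the fact that $\sigma$ stays below a multiple of a Lipschitz constant. We ask how the orders compare when each is tuned as well as possible. Table 1 gives our answers.

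| Function class | AR2 | AR$p$, $p\ge3$ |
|---|---|---|
| Well-conditioned, bounded higher derivatives | $O(\log R)$ | $\Theta(R^{(p-2)/(p-1)})$ |
| Convex, Lipschitz third derivative | $\tilde O(Z^{1/4})$ | $\Omega(Z^{3/11})$ and $\tilde O(Z^{25/76})$ for $p=3$ |

*Table 1. Worst-case iteration counts of the best monotone runs with exact subproblem solutions.*

**Existing literature.** Practical updates of $\sigma$ are developed in [1, 3, 4], and [5] shows that the choice of minimizer affects the local order of convergence. For convex functions with Lipschitz third derivative, the basic third-order method needs $O(Z^{1/3})$ iterations [6]. A regularized Newton method matches this bound [7]. In both results, $R$ is the size of the initial level set. With extrapolation the optimal complexity is $\Theta(Z^{1/5})$ [8, 9], so oracle lower bounds cannot give the separation in Table 1. The recent primal acceleration of Newton's method [10] also uses momentum. Experiments in [8] found that well-tuned Newton steps can outperform accelerated schemes. For gradient descent, acceleration by step sizes alone is established in [11].

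We use several existing ideas. Slow examples with prescribed Taylor expansions go back to Cartis, Gould and Toint [12]. The eigenvalue count in Lemma 1.2 is familiar from trust-region subproblems [13]. The upper bounds use inexact proximal steps [14], an inequality of Nesterov [6], and Hessian stability as in the theory of quasi-self-concordant functions [15].

**Contributions.**

- We determine the worst-case cost of optimally tuned AR$p$ on well-conditioned problems. It increases with every order beyond the second (Theorem 2.1).
- We construct a convex function that is hard for all AR3 parameter sequences and all persistent or transient minimizers simultaneously (Theorem 3.1).
- We give an update that accelerates AR3 through $\sigma$ alone. Applied to AR2, it beats the lower bound for AR3 (Theorem 4.1).

### 1.1 The AR$p$ framework

**Definition 1.1 (Run).** An *AR$p$ run* is a sequence $(x_k)$ in which each iteration is either unsuccessful, with $x_{k+1}=x_k$, or successful, with $x_{k+1}=x_k+s_k$. In the second case, $s_k$ is a local minimizer of $m_{x_k,\sigma_k}$ for some $\sigma_k\ge0$, and $f(x_{k+1})\le f(x_k)$.

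This covers the simple, interpolation-based, pre-rejection and BGMS updates in [1] when subproblems are solved exactly.

**Lemma 1.2.** Let $p\ge2$, let $s$ be a local minimizer of $m_{x,\sigma}$, and put $\lambda=\sigma\|s\|^{p-1}$. Then $\nabla t_x(s)+\lambda s=0$, and $\nabla^2t_x(s)+\lambda I$ has at most one negative eigenvalue, counted with multiplicity.

*Proof.* The equation is stationarity. The matrix differs from the positive semidefinite model Hessian by a matrix of rank at most one. ∎

In particular, a principal submatrix that is diagonal has at most one negative entry. We call the corresponding coordinate *unstable* and the others *stable*.

**Structure and notation.** Section 2 treats well-conditioned problems. Sections 3 and 4 treat general convex problems, and Appendix A proves the main probabilistic estimate. Norms are Euclidean or induced operator norms, $\|u\|_B^2=u^\top Bu$, and $g_k=\nabla f(x_k)$. We write $a\lesssim b$ for $a\le Cb$, where $C$ is independent of the dimension and the problem data.

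## 2 The cost of each order on well-conditioned problems

Fix $\bar p\ge3$. Let $\mathcal S$ consist of the smooth functions, in any dimension, that satisfy

$$
\tfrac12I\preceq\nabla^2f(x)\preceq2I,\qquad \|\nabla^jf(x)\|\le1\quad(3\le j\le\bar p+1)
$$

for all $x$. Constants in this section may depend on $\bar p$.

**Theorem 2.1.** Let $R$ be sufficiently large.

1. For $2\le p\le\bar p$ there is a constant $C$ with the following property. Let $f\in\mathcal S$ and $\|x_0-x^*\|\le R$. Choose $\sigma_k=C\|g_k\|^{-1/(p-1)}$ and any local model minimizer with model value at most $f(x_k)$. Then $f$ decreases at every step until $\|g_k\|\le1$. This takes $O(\log R)$ iterations if $p=2$, and $O(R^{(p-2)/(p-1)})$ iterations if $p\ge3$.
2. For $3\le p\le\bar p$ there are $f\in\mathcal S$ and $x_0$ with $\|x_0-x^*\|=R$ such that every AR$p$ run needs $\Omega(R^{(p-2)/(p-1)})$ successful iterations to reach $\|g_k\|<R/4$.

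### 2.1 An optimal choice of the regularization parameter

*Proof of part 1.* Let $g=\|\nabla f(x)\|>1$ and write $\|s\|=\beta g^{1/(p-1)}$. The derivative bounds give

$$
\|\nabla t_x(s)-\nabla f(x)\|\lesssim\|s\|+\|s\|^{p-1}\le(\beta+\beta^{p-1})g .
$$

Stationarity gives $\|\nabla t_x(s)\|=C\beta^pg$. Hence $|C\beta^p-1|\lesssim\beta+\beta^{p-1}$, with a constant independent of $C$. For large $C$ this forces $C\beta^p\in[\frac12,2]$. Consequently

$$
t_x(0)-t_x(s)\ge\frac{\sigma\|s\|^{p+1}}{p+1}\ge\frac{g\|s\|}{2(p+1)},\qquad
|f(x+s)-t_x(s)|\lesssim\|s\|^2+\|s\|^p\lesssim\beta g\|s\| .
$$

For a fixed large $C$, the decrease in $f$ is therefore $\gtrsim g^{p/(p-1)}$. The gap $\Delta=f(x)-f^*$ satisfies $\Delta\le g^2\le4\Delta$, so it halves in $O(\Delta^{(p-2)/(2p-2)})$ iterations. Summing over the dyadic values between $1/4$ and $R^2$ proves the claim. ∎

### 2.2 A function on which no run takes long steps

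We add small ripples to a quadratic. Their Taylor expansions make a long step push two auxiliary coordinates so hard that both would have to be unstable. A transient minimizer can displace one such coordinate in advance, so we keep replacements in reserve.

Fix smooth functions of one variable with the following properties.

- $\psi(z)=z^{p-1}$ for $|z|\le0.6$, and $\psi$ has support in $(-1,1)$.
- $\omega(u)=u^p/p$ and $\chi(u)=u$ for $|u|\le1$, and both have support in $[-2,2]$.
- $\zeta=1$ on $[-2,2]$, and $\zeta$ has support in $[-3,3]$.
- $\Xi(0)=\Xi(1)=1$, and $\Xi=0$ on $[3/2,\infty)$.

The variables are $y\in\mathbb R$ and $u_{ji}$, for $0\le j\le\lceil R/2\rceil$ and $1\le i\le\lceil R\rceil+2$. For constants $\kappa,\alpha\in(0,1]$, define

$$
f(y,u)=\frac{(y-R)^2+\|u\|^2}{2}-\kappa\sum_{j,i}\omega(u_{ji})
-\kappa\alpha\sum_{j,i}\psi(y-j)\,\chi(u_{ji})\,\Xi\Big(\sum_{i'<i}\zeta(u_{ji'})^2\Big).
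$$

A term of the last sum can have a nonzero derivative only if $|y-j|<1$, $|u_{ji}|\le2$, and the argument of $\Xi$ is at most $3/2$. At any point, at most four terms meet these conditions. For each of them, the argument of $\Xi$ has squared gradient norm $\lesssim\sum_{i'<i}\zeta(u_{ji'})^2\le3/2$. Its higher derivatives are bounded diagonal tensors, as are those of $\sum\omega(u_{ji})$.

Thus $f\in\mathcal S$ for a small $\kappa$ that is independent of $R$ and $\alpha$. The minimizer is $(R,0)$, and we start at $x_0=0$. Monotonicity keeps every iterate within distance $2R$ of the minimizer.

*Proof of part 2.* Call $j$ *open* if $y<j+1$, *active* if $|y-j|<1$, and *central* if $|y-j|\le\frac12$. We prove the following invariant after $k\le R$ successful iterations, for as long as $y\le R/2$.

> We have $y\ge0$. For every open $j$, each $u_{ji}$ is either *small*, meaning $|u_{ji}|\le(y-j+1)_+/4$, or *large*, meaning $|u_{ji}|\ge4e^{5(1-y/R)}$. At most $k$ of them are large.

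It holds initially. Assume it holds at the current point, and let $(r,\delta)$ be a successful step. Put $\Lambda=1+\lambda$ and $Y=(\Lambda/\kappa)^{1/(p-2)}\ge1$.

*The step equations.* For each active $j$, call its first two small coordinates *driven*. Near the current point, the last sum in $f$ equals $\sum_{\rm driven}\psi(y-j)u_{ji}$. Let $\Psi_j$ and $\tilde\Psi_j$ be the Taylor polynomials of $\psi$ at $y-j$, of degrees $p-1$ and $p$. For a driven coordinate $u$ with new value $w$, stationarity gives

$$
\Lambda w-\kappa w^{p-1}=\lambda u+\kappa\alpha\Psi_j(r). \tag{2.1}
$$

The other small coordinates satisfy (2.1) without its last term. The equation for $r$ is

$$
\Lambda r=R-y+\kappa\alpha\sum_{\rm driven}\big(u_{ji}\tilde\Psi_j'(r)+\delta_{ji}\Psi_j'(r)\big). \tag{2.2}
$$

The $u$-block of $\nabla^2t_x(s)+\lambda I$ is diagonal. A small coordinate is stable exactly when $(p-1)w^{p-2}\le Y^{p-2}$.

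*The step is short.* For a central $j$ we have $\Psi_j(r)=(y-j+r)^{p-1}$. By Lemma 1.2, one of its two driven coordinates is stable. Divide its equation (2.1) by $\kappa$, so that the left side becomes $Y^{p-2}w-w^{p-1}$.

If $p$ is even, stability gives $|w|\le Y$, and this expression has modulus at most $Y^{p-1}$. If $p$ is odd, the expression is at most $Y^{p-1}$ for every $w$, and $\Psi_j\ge0$. In both cases $\alpha|y-j+r|^{p-1}\le2Y^{p-1}$, and hence

$$
1+|r|\le3\alpha^{-1/(p-1)}Y. \tag{2.3}
$$

Now (2.1) gives $|\delta_{ji}|\lesssim Y$ for every driven coordinate, with a constant independent of $\alpha$. If $|r|\ge1$, then (2.3) bounds the last term of (2.2) by

$$
O\big(\kappa\alpha(|r|^{p-1}+Y|r|^{p-2})\big)=O\big(\alpha^{1/(p-1)}\Lambda|r|\big).
$$

If $|r|<1$, that term is $O(\alpha R)$, because $\|\delta\|\le4R$. Fixing $\alpha$ small enough, we obtain $R/4\le\Lambda r\le2R$ in both cases. Since (2.3) gives $r^{p-2}\lesssim\Lambda$, it follows that

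$$
0<r\lesssim R^{1/(p-1)},\qquad Y\gtrsim R^{1/(p-1)}. \tag{2.4}
$$

*The invariant is preserved.* Consider an index $j$ that remains open.

- A large coordinate is multiplied by $1-1/\Lambda\ge e^{-5r/R}$, so it remains large.
- An unstable small coordinate has $|w|\ge Y/2$, so it becomes large. There is at most one such coordinate.
- A stable small coordinate with $j$ inactive has $u=0$, and (2.1) gives $w=0$.
- For a stable small coordinate with $j$ active, we have $r<2$. Stability gives $\Lambda-\kappa w^{p-2}\ge\Lambda/2$, so (2.1) implies $|w|\lesssim1$. Using (2.1) again gives $|w-u|\lesssim1/\Lambda\le4r/R$. Thus $|w-u|\le r/4$, and the coordinate remains small.

This proves the invariant. By (2.4), reaching $y>R/2$ takes $\Omega(R^{(p-2)/(p-1)})$ successful iterations. Until then, strong convexity gives $\|\nabla f\|\ge R/4$. ∎

## 3 A lower bound for AR3 on convex functions

From now on, $f$ is convex with $L$-Lipschitz third derivative, and $\|x_0-x^*\|\le R$. The goal is $f(x_k)-f^*\le\varepsilon$. Put

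$$
Z=\frac{LR^4}{\varepsilon},\qquad \Gamma=\sup\{\|\nabla f(x)\|: f(x)\le f(x_0),\ \|x-x^*\|\le2R\}.
$$

The quantity $\Gamma$ will enter our upper bounds only through a logarithm.

**Theorem 3.1.** For all $L,R,\varepsilon>0$ with $Z$ sufficiently large, there is such a problem, with $\Gamma R/\varepsilon\le Z$, on which every AR3 run needs $\Omega(Z^{3/11})$ successful iterations.

In this construction, the third derivative deflects a long step sideways into a quartic wall.

*Proof.* Let $D$ be large, and put $a=1/D$, $\ell=D^{-1/2}$ and $e(u)=au^2/2+u^4$. Take $\psi$ and $\chi$ from Section 2.2 with $p=3$. For $0\le j\le\lceil D/(2\ell)\rceil$, define

$$
f(y,u)=\frac a2(y-D)^2+\sum_je(u_j)+\kappa\ell^4\sum_j\psi(y/\ell-j)\chi(u_j/\ell).
$$

At most two terms of the last sum contribute at any point, so its $i$th derivative is $O(\kappa\ell^{4-i})$. For a small absolute $\kappa$, the function is convex and its third derivative is $25$-Lipschitz. Its minimizer is $(D,0)$, with $f^*=0$.

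Take $x_0=0$, $L=25$, $R=D$ and $\varepsilon=D/10$. Then $Z=250D^3$ and $\Gamma\lesssim D^{3/4}$. Scaling $f$ and $x$ gives every other triple $(L,R,\varepsilon)$ with the same $Z$.

We have $f>\varepsilon$ whenever $y\le D/2$. It therefore suffices to show that reaching $y>D/2$ takes $\gtrsim D^{9/11}$ successful iterations. We count only these iterations, and consider the first $D^{9/11}$ of them while $y\le D/2$.

Define open, active and central indices as before, with $y/\ell$ in place of $y$. The invariant is now that $y\ge0$ and

$$
|u_j|\le(y-(j-1)\ell)_+/4\quad\text{for all open }j. \tag{3.1}
$$

*The step equations.* Assume (3.1). Let $(r,\delta)$ be a successful step, and put $\Lambda=a+\lambda$ and $\varrho=|r|/D^{1/4}$. Monotonicity gives $|\delta_j|\le2D^{1/4}$. Let $\Psi_j$ and $\tilde\Psi_j$ be the quadratic and cubic Taylor polynomials of $\psi$ at $y/\ell-j$. They vanish for inactive $j$. Stationarity reads

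$$
e'(u_j)+(\Lambda+12u_j^2)\delta_j+12u_j\delta_j^2+\kappa\ell^3\Psi_j(r/\ell)=0, \tag{3.2}
$$

$$
\Lambda r=1-ay-\kappa\ell^2\sum_{j\text{ active}}\big(u_j\tilde\Psi_j'(r/\ell)+\delta_j\Psi_j'(r/\ell)\big).
$$

Active coordinates satisfy $|u_j|\le\ell/2$, so

$$
|\Lambda r-(1-ay)|\lesssim D^{-3/4}+\varrho+\varrho^2, \tag{3.3}
$$

$$
|\Lambda\delta_j+\kappa\ell^3\Psi_j(r/\ell)|\lesssim\ell^3+D^{-1/4}|\delta_j|\qquad(j\text{ active}). \tag{3.4}
$$

*Long steps are deflected.* Suppose $|r|\ge1$ and $j$ is central. Then $\ell^3\Psi_j(r/\ell)\ge\ell r^2/2$, and (3.3)–(3.4) give $\ell|r|^3\lesssim(1+\varrho^2)|\delta_j|$. The bound on $\delta_j$ implies $\varrho^3\lesssim1+\varrho^2$. Hence

$$
\varrho\lesssim1,\qquad\Lambda\lesssim1/|r|,\qquad|\delta_j|\gtrsim\ell|r|^3. \tag{3.5}
$$

*Earlier deflections cannot pay for later ones.* For inactive $j$, the quadratic equation (3.2) has a real root. Therefore $(\Lambda+12u_j^2)^2\ge192u_j^4$, which gives

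$$
u_j^2\le\Lambda. \tag{3.6}
$$

If this coordinate is stable and $\mathcal D\ge0$ is the discriminant, then

$$
\delta_j=-\frac{2u_j(a+4u_j^2)}{\Lambda+12u_j^2+\sqrt{\mathcal D}},
$$

so $|u_j+\delta_j|\le|u_j|$. The $u$-block of $\nabla^2t_x(s)+\lambda I$ is again diagonal. At most three coordinates can therefore grow in one step: two active ones and one unstable one.

Let $V_k=\sum_j\min\{e(u_j),1\}$ after $k$ steps, and put $b_k=V_k+3-V_{k+1}$. Then $b_k\ge0$ and $\sum_{i<k}b_i\le3k$.

Suppose that the step $r=r_k$ exceeds a sufficiently large constant in modulus. By (3.1), (3.5) and (3.6), every $e(u_j)$ is at most one, so $\sum_je(u_j)=V_k$ before the step. Afterwards this sum is at least $V_{k+1}-1+(u_j+\delta_j)^4$, where $j$ is central. The remaining terms of $f$ decrease by at most $|r_k|+1$. Monotonicity thus gives $(u_j+\delta_j)^4\le|r_k|+b_k$. With (3.5), we conclude that every step satisfies

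$$
r_k^{12}\lesssim1+D^2(|r_k|+b_k). \tag{3.7}
$$

*The invariant is preserved.* Since $b_k\lesssim D^{9/11}$, (3.7) gives $|r_k|\lesssim D^{31/132}=o(D^{1/4})$. By (3.3), $\Lambda r\in[\frac13,2]$. In particular, $r>0$ and $D^{-1/4}=o(\Lambda)$.

Open inactive coordinates are zero and remain zero by (3.2). If an active index remains open, then $r<2\ell$, and (3.4) gives $|\delta_j|\lesssim\ell^3r$. This is at most $r/4$, which proves (3.1) at the next iterate.

Finally, suppose that $y$ first exceeds $D/2$ after $k\le D^{9/11}$ steps. Then $\sum_{i<k}r_i\le D$. Hölder's inequality and (3.7) give

$$
(D/2)^{12}\le k^{11}\sum_{i<k}r_i^{12}\lesssim k^{11}D^3 .
$$

Hence $k\gtrsim D^{9/11}\asymp Z^{3/11}$. ∎

## 4 A randomized update with persistent minimizers

### 4.1 Derivation

Let $p\in\{2,3\}$ and $\nabla f(x)\ne0$. Let $s(h)$ be the continuous solution of

$$
s+h\nabla t_x(s)=0,\qquad s(0)=0,
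$$

continued for as long as $I+h\nabla^2t_x(s)\succ0$. For $p=2$ it exists for all $h$ and is a regularized Newton step.

Differentiation gives $(I+h\nabla^2t_x(s))s'=s/h$, so $\|s(h)\|$ is increasing. Thus $\sigma(h)=1/(h\|s(h)\|^{p-1})$ decreases continuously from $\infty$. The point $s(h)$ is a strict local minimizer of $m_{x,\sigma(h)}$, and it is persistent. Differentiation also shows that $t_x(s(h))+\|s(h)\|^2/(2h)$ is decreasing, so

$$
t_x(s(h))+\frac{\|s(h)\|^2}{2h}\le f(x). \tag{4.1}
$$

We measure the error of $s=s(h)$ by

$$
\nu=\big\|\nabla f(x+s)+s/h\big\|^2_{(\nabla^2f(x+s)+I/h)^{-1}} .
$$

The update lets $h$ grow slowly until an error budget is exhausted. It also perturbs $h$ at random, so that iterates rarely land where the curvature along the path is unusually large.

> **Procedure 1 (Randomized update).** Parameters: $R,\varepsilon,N,\theta$.
>
> Stop if $R\|g_0\|\le\varepsilon$, or whenever the gradient vanishes. Set $T=R/(N\|g_0\|)$.
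>
> A *stage* sets $b=R^2/(N^3T)$ and performs $N$ ramps. After a stage, stop if $T\ge80R^2/(N\varepsilon)$. Otherwise double $T$ and start another stage.
>
> A *ramp* sets $\tau=\min\{b/\|\nabla f(x)\|^2,T/2\}$ and repeats the following iteration while $\tau<T$.
>
> 1. Draw $z\in[1,2]$ with density $\pi(z)=30(z-1)^2(2-z)^2$, and set $h=z\theta\tau$.
> 2. If $s(h)$ does not exist, or if its error would bring the sum of the errors $\nu$ in this ramp above $b$, reject it and end the ramp.
> 3. Otherwise set $x\leftarrow x+s(h)$ and $\tau\leftarrow\tau+h$.

Each iteration evaluates the derivatives at no more than one new point. We do not count the work of computing $s(h)$.

**Theorem 4.1.** There are absolute constants $C,K,c_1>0$ with the following property. Let $f$ be convex with $L$-Lipschitz third derivative, let $\|x_0-x^*\|\le R$ and $Z\ge1$, and let $J\ge C\log(2+Z+\Gamma R/\varepsilon)$. For $p\in\{2,3\}$, set

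$$
\theta=c_1J^{-4}Z^{-(p-2)/19},\qquad N=8\big\lceil(KZ/\theta^2)^{1/4}\big\rceil .
$$

Then Procedure 1 generates an AR$p$ run whose steps are persistent minimizers. With probability at least $1-e^{-J}$, it ends with $f(x)-f^*\le\varepsilon$. The number of iterations is

$$
O(J^8Z^{1/4})\ \text{ for }p=2,\qquad O(J^8Z^{25/76})\ \text{ for }p=3.
$$

For problems with $\Gamma R/\varepsilon\le Z$, we may take $J=O(\log(2+Z))$. This class includes the function of Theorem 3.1. Since $\frac14<\frac3{11}<\frac{25}{76}<\frac13$, tuning improves the exponent of AR3 on this class, but no tuning brings it down to that of AR2.

### 4.2 Accepted steps are approximate proximal steps

For fixed $w$, the function $x\mapsto\nabla^2f(x)[w]^2$ is nonnegative and has an $L\|w\|^2$-Lipschitz gradient. This gives Nesterov's inequality [6]:

$$
\|\nabla^3f(x)[w]^2\|^2\le2L\|w\|^2\,\nabla^2f(x)[w]^2. \tag{4.2}
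$$

For $B(x)=\nabla^2f(x)+I/h$, it implies $|\nabla^3f(x)[u,w,w]|\le\sqrt{Lh}\,\|u\|\|w\|_{B(x)}^2$. Integration gives

$$
e^{-\sqrt{Lh}\|u\|}B(x)\preceq B(x+u)\preceq e^{\sqrt{Lh}\|u\|}B(x). \tag{4.3}
$$

Let $f_h(x)=\min_y\{f(y)+\|y-x\|^2/(2h)\}$ be the Moreau envelope. By convexity, $(f(x)-f_h(x))/h$ is nonincreasing in $h$. Our potential is

$$
P(x)=f(x)-f_{10T}(x)\ge0.
$$

In every stage $T\le160R^2/(N\varepsilon)$, so the choice of $N$ ensures

$$
KLT^2b\le\theta^2. \tag{4.4}
$$

We take $K\ge500$ and $\theta\le1/64$ throughout.

**Lemma 4.2.** Let $x_+=x+s$ be an accepted point. Put $\varphi(y)=f(y)+\|y-x\|^2/(2h)$, and let $\hat x$ minimize $\varphi$. Then

$$
\varphi(x_+)\le\varphi(\hat x)+\nu,\qquad\|x_+-\hat x\|\le\sqrt{2h\nu},\qquad f(x_+)\le f(x), \tag{4.5}
$$

$$
P(x_+)\le P(x)+\nu,\qquad f(x_+)\le f(x)-\frac h{10T}P(x)+\nu. \tag{4.6}
$$

*Proof.* Put $B=\nabla^2\varphi(x_+)$. For $\|w\|_B\le4\sqrt\nu$, (4.3) and (4.4) give

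$$
\varphi(x_++w)\ge\varphi(x_+)-\sqrt\nu\|w\|_B+\tfrac14\|w\|_B^2 .
$$

By convexity, $\hat x$ lies in this ellipsoid. The first claim follows, and strong convexity gives the second.

If $\|s\|^2\ge4hb$, monotonicity follows from $\varphi(x_+)\le f(x)+b$. Otherwise $\sqrt{Lh}\|s\|\le\frac12$. For $p=2$, (4.3) then shows that the Newton step $s$ decreases $\varphi$. For $p=3$, combine (4.1) with $f(x+s)\le t_x(s)+L\|s\|^4/24$.

Let $v=\nabla f_{10T}(x)$, so that $v=\nabla f(x-10Tv)$. Convexity gives $f(x-hv)\le f(x)-h\|v\|^2$. Comparing $x_+$ with $x-hv$ in (4.5), and using convexity of $f_{10T}$, we obtain

$$
P(x_+)-P(x)\le f(x_+)-f(x)-v^\top s\le\nu-\frac{\|s+hv\|^2}{2h}.
$$

The last claim follows from $f(x_+)\le f_h(x)+\nu$. ∎

### 4.3 Counting the iterations

A ramp raises $P$ by at most $b$. Call it *complete* if it reaches $\tau\ge T$, and *productive* if it lowers $P$ by at least $Kb/100$.

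**Proposition 4.3.** There is an absolute $c_0>0$ with the following property. Suppose that (4.4) holds and that a ramp starting at $x$ has at most $J/\theta$ iterations, where $J\ge1$. Suppose that $A\ge1$ satisfies $AJ\theta^{1/4}\le c_0/K$. If $p=3$, suppose also that $L\theta^3T^2P(x)\le A$. Then the ramp is complete or productive with probability at least $1/2$.

The proof is given in Appendix A.

*Proof of Theorem 4.1.* Put $C_0=10^5$ and $K=800(C_0+1)$. Let $A=1$ for $p=2$, and $A=\max\{1,\theta^5N\}$ for $p=3$. For small $c_1$ we have $N\ge64J^2$ and $AJ\theta^{1/4}\le c_0/K$. The second inequality uses $\theta^{21/4}N\lesssim\theta^{19/4}Z^{1/4}$ when $p=3$.

*Deterministic bounds.* For large $C$ there are at most $J$ stages. In one ramp,

$$
\sum\sqrt{2h\nu}\le2\sqrt{Tb}=2RN^{-3/2}.
$$

The distances $\|x_+-\hat x\|$ therefore sum to at most $R$ over the whole run. Since $\|\hat x-x^*\|\le\|x-x^*\|$, all iterates stay within $2R$ of $x^*$.

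At the start of a ramp, $T/\tau\lesssim1+N(\Gamma R/\varepsilon)^2$. Each accepted step multiplies $\tau$ by at least $1+\theta$, so a ramp has at most $J/\theta$ iterations. The total is at most $J^2N/\theta$, which gives the stated counts.

Strong convexity of $\varphi$ gives

$$
h(f(x_+)-f^*)\le h\nu+\tfrac12\big(\|x-x^*\|^2-\|\hat x-x^*\|^2\big).
$$

Sum over an initial part of a stage that ends at $x$. Monotonicity and the distance bounds yield

$$
(f(x)-f^*)\sum h\le TNb+4R^2\le5R^2. \tag{4.7}
$$

*One stage.* Suppose that $P\le C_0Nb$ at the start. This holds in the first stage, where $P\le5T\|g_0\|^2=5Nb$. Then $P\le(C_0+1)Nb$ throughout the stage. By (4.4), $L\theta^3T^2P\le\theta^5N$, so Proposition 4.3 applies to every ramp, conditionally on the past.

By the Azuma–Hoeffding inequality, at least $3N/8$ ramps are complete or productive, except with probability $e^{-N/32}$. Since $P\ge0$, at most $100(C_0+1)N/K=N/8$ are productive. Hence at least $N/4$ are complete, and each of these has $\sum h\ge T/2$.

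After $N/8$ complete ramps, (4.7) gives

$$
f(x)-f^*\le\frac{80R^2}{NT}=80N^2b. \tag{4.8}
$$

The rest of the stage has $\sum h\ge NT/16$. By (4.6), it contains an iterate with $P\le160\cdot81Nb$. Thus $P\le C_0Nb/4$ at the end of the stage.

Doubling $T$ at most doubles $P$ and halves $b$, so the hypothesis holds for the next stage. In the last stage, (4.8) is at most $\varepsilon$. The total failure probability is at most $Je^{-N/32}\le e^{-J}$. ∎

## 5 Conclusions

Once the regularization parameter is tuned, higher-order models need not give better global complexity on convex problems. A small $\sigma$ permits long steps, and over such distances the higher Taylor terms can magnify features that hardly affect the objective. On well-conditioned problems this effect determines the worst-case cost for every $p\ge3$. On convex functions with Lipschitz third derivative, it makes the best AR3 run slower than tuned AR2 in the worst case.

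The optimal exponent for AR3 on the latter class remains open between $3/11$ and $25/76$. Our lower bounds use growing dimension, monotone acceptance and exact local minimizers. They do not cover the loose relative termination condition that performed best in [1]. Procedure 1 has large constants and logarithmic factors, and we make no claim about its practical performance.

## References

1. C. Cartis, R. Hauser, Y. Liu, K. Welzel, W. Zhu. Efficient implementation of third-order tensor methods with adaptive regularization for unconstrained optimization. arXiv:2501.00404.
2. E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.* 163, 2017.
3. N. I. M. Gould, M. Porcelli, Ph. L. Toint. Updating the regularization parameter in the adaptive cubic regularization algorithm. *Comput. Optim. Appl.* 53, 2012.
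4. E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos. On the use of third-order models with fourth-order regularization for unconstrained optimization. *Optim. Lett.* 14, 2020.
5. K. Welzel, Y. Liu, R. A. Hauser, C. Cartis. Local convergence of adaptively regularized tensor methods. arXiv:2510.25643.
6. Yu. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Math. Program.* 186, 2021.
7. N. Doikov, K. Mishchenko, Yu. Nesterov. Super-universal regularized Newton method. *SIAM J. Optim.* 34, 2024.
8. Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. arXiv:2205.15371.
9. Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.* 178, 2019.
10. N. Doikov. Primal acceleration of Newton's method. arXiv:2608.21359.
11. J. M. Altschuler, P. A. Parrilo. Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530.
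12. C. Cartis, N. I. M. Gould, Ph. L. Toint. *Evaluation Complexity of Algorithms for Nonconvex Optimization.* SIAM, 2022.
13. J. M. Martínez. Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM J. Optim.* 4, 1994.
14. R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* 14, 1976.
15. N. Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742.

## Appendix A Proof of Proposition 4.3

Index the iterations of the ramp from zero. Divide $f$ by $Kb$, and multiply $T$, $\tau$ and $h$ by $Kb$. This leaves the iterates unchanged, so we may assume that $b=1/K$ and $LT^2\le\theta^2$. All implicit constants below are independent of $K$. Taking $c_0$ small makes $\theta$ and $\theta A$ as small as needed.

### A.1 A straight reference line

For $S>0$, put $v_S=\nabla f_S(x_0)$ and $\Phi_S=f(x_0)-f_S(x_0)-S\|v_S\|^2/2$. The function $\Phi_S$ is continuous in $S$, and $0\le\Phi_S\le S\|g_0\|^2/2$. In particular, $\Phi_{20\tau_0}\le10b\le1$.

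Let $\tau_*$ be the largest number in $[2\tau_0,T]$ with $\Phi_{10\tau_*}\le1$. Fix $S=10\tau_*$, $v=v_S$, $\Phi=\Phi_S$ and $q=x_0-Sv$. Then $\Phi=1$ unless $\tau_*=T$. We also have $\|v\|\le\|g_0\|$ and $S\|v\|^2\le2P(x_0)$, so

$$
L(\theta\tau_*)^3\|v\|^2\le A\qquad\text{if }p=3. \tag{A.1}
$$

Define

$$
F(y)=f(y)-f(q)-v^\top(y-q),\qquad\bar x(\tau)=x_0-(\tau-\tau_0)v .
$$

Since $v=\nabla f(q)$, the convex function $F$ is nonnegative, with $F(q)=0$ and $F(x_0)=\Phi$. Write $x_k=\bar x(\tau_k)+\xi_k$ and $u_k=s_k+h_kv=\xi_{k+1}-\xi_k$. For an accepted step, (4.5) says that for every $y$,

$$
F(x_{k+1})+\frac{\|u_k\|^2}{2h_k}\le F(y)+\frac{\|y-x_k+h_kv\|^2}{2h_k}+\nu_k. \tag{A.2}
$$

Suppose that steps $0,\dots,n-1$ are accepted and start before $\tau_*$. Put $e_k=\tau_k-\tau_0$ and $E=\sum_{k<n}\|u_k\|^2/h_k$. Then $\|\xi_k\|^2\le e_kE$ for $k\le n$. Also $e_k\le S/10$ for $k<n$, and $e_n\le S/5$.

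Choosing $y=x_k+h_k(q-x_k)/(S-e_k)$ in (A.2) gives

$$
F(x_{k+1})+\frac{\|u_k\|^2}{2h_k}\le\Big(1-\frac{h_k}S\Big)F(x_k)+\frac{h_k\|\xi_k\|^2}{2(S-e_k)^2}+\nu_k .
$$

The middle terms on the right sum to at most $E/80$. Hence

$$
F(x_n)+\tfrac{39}{80}E\le\Phi+b,\qquad F(x_n)\le\exp(-e_n/S)\Phi+\tfrac1{80}E+b.
$$

Combining these with weights $2/3$ and $1/3$ yields

$$
F(x_n)+E/4\le\Phi-\tfrac13\big(1-\exp(-e_n/S)\big)\Phi+b. \tag{A.3}
$$

Put $v'=v_{10T}$. Monotonicity of $\nabla f$ at the two proximal points gives $(v-v')^\top v\ge\|v-v'\|^2$. Convexity of $f_{10T}$ then gives

$$
P(x_n)-P(x_0)\le F(x_n)-\Phi+(v-v')^\top(\xi_n-e_nv)\le F(x_n)-\Phi+E/4 .
$$

Suppose $\tau_n\ge\tau_*$ and $\tau_*<T$. Then $e_n\ge S/20$ and $\Phi=1$, so $P$ has fallen by at least $1/70-b$. The rest of the ramp adds at most $b$, and the ramp is productive.

It remains to prove that the ramp reaches $\tau_*$ with probability at least $1/2$.

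### A.2 Slow variation along the line

For $0\le\tau\le10\tau_*$, define

$$
G(\tau,\xi)=F(\bar x(\tau)+\xi)+\frac{\|\xi\|^2}{2T},\qquad B_\tau=\nabla_\xi^2G(\tau,0).
$$

The function $G$ is nonnegative and jointly convex. Write $\|\cdot\|_\tau=\|\cdot\|_{B_\tau}$, and measure gradients and Hessians in the associated dual and operator norms. By (4.3),

$$
e^{-\theta\|\xi\|_\tau}B_\tau\preceq\nabla_\xi^2G(\tau,\xi)\preceq e^{\theta\|\xi\|_\tau}B_\tau. \tag{A.4}
$$

Convexity gives $G(\tau,0)\le1$ for $\tau\ge\tau_0$. To treat smaller $\tau$, consider $G(\tau,0)+(\tau-\tau_0)^2\|v\|^2/(2T)$ on $[0,2\tau_0]$. Since $\tau_0\|v\|\le\sqrt T$, this function lies in $[0,2]$ on $[\tau_0,2\tau_0]$. By (4.3), its second derivative varies by at most a factor of two on $[0,2\tau_0]$. It follows that

$$
G(\tau,0)\lesssim1\quad(0\le\tau\le10\tau_*),\qquad\tau_0^2\,\nabla^2f(x_0)[v]^2\lesssim1. \tag{A.5}
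$$

**Lemma A.1.** Fix $r\ge1$, and let $\theta$ be sufficiently small. The following hold with constants depending only on $r$.

1. If $\|\xi\|_\tau\le r$, then $G(\tau,\xi)$ and $\nabla_\xi G(\tau,\xi)$ are $O(1)$. If $G(\tau,\xi)\le r$, then $\|\xi\|_\tau\lesssim1$.
2. If $0<\tau\le\tau_*$, $\tau\le\tau'\le2\tau$ and $\|\xi\|_\tau\le r$, then $|\partial_\tau G(\tau',\xi)|\lesssim1/\tau$. Moreover, $\|\cdot\|_{\tau'}\lesssim\|\cdot\|_\tau$.
3. If in addition $\tau'\le(1+2\theta)\tau$, then $G(\tau',\cdot)-G(\tau,\cdot)$ and its first two derivatives are $O(\theta)$ on $\|\xi\|_\tau\le r$.

*Proof.* Nonnegativity, (A.4) and (A.5) give $\nabla_\xi G(\tau,0)=O(1)$. On any fixed ball we therefore have

$$
\tfrac14\|\xi\|_\tau^2-O(\|\xi\|_\tau)\le G(\tau,\xi)\lesssim1+\|\xi\|_\tau^2 .
$$

Together with (A.4) and convexity, this proves part 1.

The point $(\tau/2,\xi)$ is the midpoint of $(\tau,2\xi)$ and $(0,0)$. The point $(3\tau,\xi)$ is the midpoint of $(\tau,2\xi)$ and $(5\tau,0)$. Thus $G(\cdot,\xi)$ is convex, nonnegative and $O(1)$ on $[\tau/2,3\tau]$, which bounds its slope on $[\tau,2\tau]$. Part 1, applied at $\tau'$, gives the comparison of norms.

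For part 3, (A.4) shows that each of the two functions agrees with its quadratic Taylor polynomial at zero up to $O(\theta)$, together with two derivatives. By part 2, the difference of these polynomials is $O(\theta)$ on the unit ball. Its constant, linear and quadratic parts are then each $O(\theta)$. ∎

By (A.3) and part 1, every iterate with $\tau_k<\tau_*$ satisfies $\|\xi_k\|_{\tau_k}\lesssim1$.

### A.3 One iteration

Consider such an iterate, and omit the index $k$. Put

$$
\bar h=\theta\tau,\qquad H=\nabla^2f(x),\qquad M=H+I/\bar h,
$$

$$
a=\bar h^2H[v]^2,\qquad\beta=\|\nabla F(x)\|_{M^{-1}},\qquad\mu=\beta+\sqrt{Aa}.
$$

Assume $Aa\le1$. Since $B_\tau\preceq2M$, Lemma A.1 gives $\mu\lesssim1$.

**Existence and size of the step.** Let $\mathsf T=\nabla^3f(x)$ if $p=3$, and $\mathsf T=0$ if $p=2$. In the norms associated with $M$,

$$
\|\bar h^2\mathsf T[v]^2\|\lesssim\sqrt{Aa},\qquad\|\bar h\mathsf T[v]\|\lesssim\sqrt{\theta A},\qquad\|\mathsf T\|\lesssim\theta^2. \tag{A.6}
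$$

The first and third bounds follow from (4.2), (A.1) and $\sqrt L\,\bar h\le\theta^2$. For the second, take $h'=\bar h\sqrt{\theta/A}$. By Lemma A.1, $\nabla^2f(x-h'v)-H=O(\theta)$. This matrix differs from $-h'\mathsf T[v]$ by $O(Lh'^2\|v\|^2\bar h)=O(\theta)$. Multiplying by $\bar h/h'$ proves the bound.

For $h=z\bar h$, the equation for $u=s+hv$ is

$$
u=(H+I/h)^{-1}\Big(hHv-\nabla F(x)-\tfrac12\mathsf T[u-hv]^2\Big). \tag{A.7}
$$

For $0<z\le2$ we have $H+I/h\succeq M/2$. Also $\|\bar hHv\|_{M^{-1}}\le\sqrt a$. By (A.6), the right side of (A.7) is a contraction on an $M$-ball of radius $O(\mu)$, with Lipschitz constant $O(\sqrt{\theta A})$.

Its fixed point $u(z)$ is smooth and tends to zero with $z$. It satisfies $H+I/h+\mathsf T[u-hv]\succ0$. Hence $s(h)$ exists and equals $u(z)-hv$.

The eigenvalues of $M^{1/2}(H+I/h)^{-1}M^{1/2}$ have the form $z(1+c)/(1+cz)$ with $c\ge0$. These functions and their first two derivatives are uniformly bounded on $[1,2]$. Differentiating (A.7) twice therefore gives

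$$
\|u\|_M+\|u'\|_M+\|u''\|_M\lesssim\mu\qquad(1\le z\le2). \tag{A.8}
$$

**The error.** We have

$$
\nabla f(x+s)+s/h=\big[\nabla_\xi G(\tau+h,\xi+u)-\nabla_\xi G(\tau,\xi)-\nabla^2_\xi G(\tau,\xi)u\big]+hHv-\tfrac12\mathsf T[s]^2 .
$$

The bracket is $O(\theta)$ by (A.4) and Lemma A.1. The same results give $\nabla^2f(x+s)+I/h\succeq M/4$. With (A.6), this yields

$$
\nu\lesssim\theta^2+Aa+\theta A\mu^2. \tag{A.9}
$$

**Decrease.** If the step is accepted, take $y=x-hv+w$ in (A.2), with $w=-\frac14M^{-1}\nabla F(x)$. Lemma A.1 gives $F(y)\le F(x+w)+O(\theta)$. By (A.4), $F(x+w)\le F(x)-\beta^2/4+\|w\|_M^2$. Therefore

$$
F(x_+)\le F(x)-\beta^2/8+O(\theta). \tag{A.10}
$$

**Curvature at the random trial point.** Let $a_+$ be the value of $a$ at the trial point, whether or not it is accepted. We claim that, for any $\xi^\circ$ chosen before $z$ with $\|\xi^\circ\|_\tau\lesssim1$,

$$
\mathbb E_z\,a_+\lesssim\bar h\big[\partial_\tau G(\tau+2\bar h,\xi^\circ)-\partial_\tau G(\tau+\bar h,\xi^\circ)\big]+\theta\big(\|\xi-\xi^\circ\|_\tau+\mu\big). \tag{A.11}
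$$

Put $\hat G(z,\eta)=G(\tau+z\bar h,\eta)$ and $\eta(z)=\xi+u(z)$. Then $a_+\le2\hat G_{zz}(z,\eta(z))$. Define

$$
Q(z,\eta)=\hat G(z,\eta)-\hat G(z,\xi^\circ)-\hat G(0,\eta)+\hat G(0,\xi^\circ),
$$

so that $\hat G_{zz}(z,\eta)=\hat G_{zz}(z,\xi^\circ)+Q_{zz}(z,\eta)$. The first summand is nonnegative and $\pi\le2$. Its expectation gives the first term of (A.11).

For the second summand, set $q_0(z)=Q(z,\eta(z))$ and $q_1(z)=Q_\eta(z,\eta(z))$. The chain rule gives

$$
Q_{zz}(z,\eta(z))=q_0''-2(q_1^\top\eta')'+q_1^\top\eta''+Q_{\eta\eta}[\eta']^2 .
$$

Both $\pi$ and $\pi'$ vanish at the endpoints. Integration by parts thus gives

$$
\mathbb E_z\,Q_{zz}=\int_1^2\Big(\pi''q_0+2\pi'q_1^\top\eta'+\pi q_1^\top\eta''+\pi Q_{\eta\eta}[\eta']^2\Big)\,dz .
$$

By Lemma A.1, $Q_\eta$ and $Q_{\eta\eta}$ are $O(\theta)$. Since $Q(z,\xi^\circ)=0$, we also have $|q_0|\lesssim\theta\|\eta-\xi^\circ\|_\tau$. Now (A.8) proves (A.11).

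### A.4 Summation

Call iteration $k$ *regular* if it is performed, $\tau_k<\tau_*$, and $A\sum_{i\le k}a_i\le1$. This property is determined before $z_k$ is drawn. The regular iterations form an initial segment of length at most $J/\theta$, and all but possibly the last are accepted. Summing (A.10) and applying the Cauchy–Schwarz inequality gives

$$
\sum_{k\text{ regular}}\mu_k^2\lesssim J,\qquad\sum_{k\text{ regular}}\mu_k\lesssim J\theta^{-1/2}. \tag{A.12}
$$

Divide the indices into consecutive blocks of length $W=\lceil\theta^{-1/4}\rceil$. In a block starting at $j$, apply (A.11) with $\xi^\circ=\xi_j$.

The intervals $[\tau_k+\bar h_k,\tau_k+2\bar h_k]$ of this block have disjoint interiors and lie in $[\tau_j,2\tau_j]$. Since $\partial_\tau G(\cdot,\xi_j)$ is nondecreasing, Lemma A.1 shows that the first terms of (A.11) sum to $O(\theta)$ over the block. The same lemma and (A.8) give $\|\xi_j\|_{\tau_k}\lesssim1$ and $\|\xi_k-\xi_j\|_{\tau_k}\lesssim\sum_{j\le i<k}\mu_i$.

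Let $X=a_0+\sum_{k\text{ regular}}a_{k+1}$. By (A.5), $a_0\lesssim\theta^2$. Taking conditional expectations and using (A.12), we obtain

$$
\mathbb EX\lesssim\theta^2+\theta\Big(\frac J{\theta W}+1\Big)+\theta WJ\theta^{-1/2}\lesssim J\theta^{1/4}.
$$

By Markov's inequality, $AX\lesssim c_0/K$ with probability at least $1/2$. On this event, (A.9) and (A.12) give

$$
\sum_{k\text{ regular}}\nu_k\lesssim J\theta+AX+\theta AJ\lesssim c_0/K .
$$

For small $c_0$, this sum is at most $b=1/K$, and $AX\le1$. Iteration zero is regular, and every regular iteration is therefore accepted. Its successor is again regular unless $\tau_*$ has been reached. The ramp thus reaches $\tau_*$ on this event, and by Section A.1 it is complete or productive. ∎
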